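# Compressed Sensing with 1D Total Variation: The Optimal Trade-Off Between Sample Size and Conditioning over All Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization recovers a signal in $\mathbb R^n$ with $s$ well-separated jumps from $s\cdot\operatorname{PolyLog}(n)$ Gaussian measurements. We determine how far this rate can be lowered by a freely chosen matrix with condition number at most $\kappa$. Here, the condition number is the Lipschitz constant of the matrix on the $\Delta$-separated signals, divided by its smallest singular value on their descent cones. For $s\ge2$, $(s+1)/n\le\Delta\le1/8$, and $\kappa$ above a universal constant, the least possible number of rows is of order

$$\frac{s\log(n/s)}{\log\kappa}+s\log\frac1\Delta+\frac{s}{\kappa\sqrt\Delta}.$$

If $\Delta$ is fixed, $\kappa\to\infty$, and $\log\kappa=o(\log(n/s))$, the first term is asymptotically exact, with constant one. In this regime, the same threshold governs exact noiseless recovery when a normalized matrix is perturbed by Gaussian noise of size $1/\kappa$. Up to a constant factor, the first term is necessary for every convex regularizer. In contrast, a non-convex decoder is robust with $O(s\log(1/\Delta))$ measurements at any resolution $n$. The lower bound packs fat sets of dual vectors, and the matching matrices are built from planar snowflake curves.

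**MSC classes.** 94A12, 94A20, 52A23, 90C25.

## 1 Introduction

A basic task in compressed sensing is to reconstruct a piecewise constant signal $x^*\in\mathbb R^n$ from $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. Writing $(\nabla x)_t=x_{t+1}-x_t$, the usual convex method is

$$\min_{x\in\mathbb R^n}\|\nabla x\|_1\quad\text{subject to}\quad Ax=y.\tag{TV-1}$$

For Gaussian $A$, recovering all signals with $s$ jumps takes about $\sqrt{sn}$ measurements [CX15]. Genzel, März, and Seidel [GMS20] showed that separation removes this obstacle. If all constant pieces of $x^*$ have length at least $\Delta n/(s+1)$, with $\Delta\ge8s/n$, then $m\gtrsim\Delta^{-1}s\log^2n$ Gaussian measurements give exact and robust recovery.

Their motivating signals are finer and finer discretizations of one step function. Such a function has only $2s+1$ parameters, yet the sampling rate grows with the resolution $n$. This growth could be caused by the Gaussian matrix, by the convex program, or by the signal class itself. We therefore ask:

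> *How many measurements does well-conditioned TV minimization need for separated jumps if the matrix may be designed freely? Can the dependence on the resolution be removed?*

### 1.1 Prior Art

For Gaussian matrices, the phase transition of (TV-1) is located at the statistical dimension of a descent cone [ALMT14, ZXCL15]. Lower bounds for it appear in [CX15, DHA19]. The denoising bound of Guntuboyina, Lieu, Chatterjee, and Sen [GLCS20, Cor. 2.3], taken in the small-noise limit, improves the rate of [GMS20] to $s\log(n/s)$ for fixed $\Delta$. They also show that the logarithm is needed for a single jump. These results do not restrict other matrices.

Other matrices can indeed do better. With Fourier measurements and a periodic gradient, $s\log n$ random frequencies give exact recovery without separation [CRT06]. With separation, the lowest $O(s/\Delta)$ frequencies suffice [Poo15, Thm. 2.6]. The latter number does not involve $n$, but the accompanying error bound grows polynomially in $n$.

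The standard lower bound for arbitrary matrices [FPRU10] can be applied to jumps on a coarse grid, where it gives $s\log(1/\Delta)$. It does not detect the resolution. We are not aware of an earlier lower bound for separated jumps that holds for all matrices and grows with $n$.

Our notion of conditioning is based on the minimal conic singular value [CRPW12, AL14, RBA15]. Sufficient conditions for sparse recovery with randomly perturbed matrices are given in [AHT25]. General constructions of stable linear embeddings of signal classes can be found in [PDG17].

| Matrix | Decoder and guarantee | Order of $m$ for fixed $\Delta\le1/8$ |
|---|---|---|
| Gaussian | TV, robust | $s\log^2n$ [GMS20], $s\log(n/s)$ [GLCS20] |
| Low-pass Fourier | TV, exact | $s$ [Poo15] |
| Best possible | TV, condition number $\le\kappa$ | $s+s\log(n/s)/\log\kappa$ (here) |
| Best possible | Best convex regularizer, condition number $\le\kappa$ | $s+s\log(n/s)/\log\kappa$ (here) |
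| Best possible | Non-convex, robust | $s$ (here) |

*Table 1: Sampling rates. The last three are both necessary and sufficient, with $\kappa$ above a universal constant.*

### 1.2 Our Contributions and Overview

Throughout, $(s+1)/n\le\Delta\le1/8$.

1. We prove lower bounds for every matrix (Theorem 2.3) and construct matrices that match them (Theorem 2.4). For $s\ge2$ and $\kappa$ above a universal constant, this determines the optimal order of $m$ in all four parameters (Corollary 2.5). For fixed $\Delta$ and $1\ll\log\kappa\ll\log(n/s)$, it gives the exact law $m\log\kappa\sim s\log(n/s)$.

2. In the same regime, this law describes success and failure of (TV-1) itself for an optimally designed matrix with a Gaussian perturbation of relative size $1/\kappa$ (Theorem 2.6). The failure statement holds even in the non-uniform sense of [GMS20].

3. The dependence on $n$ is a cost of convexity. It persists for every well-conditioned convex regularizer, including those that depend on $A$. It disappears for a non-convex decoder (Theorem 2.7).

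Section 2 states the results and explains the ideas. The proofs are in Section 4.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $1_{>t}\in\mathbb R^n$ for the indicator of $\{t+1,\dots,n\}$. Unless stated otherwise, $c,C>0$ and the constants in $\lesssim$ and $\asymp$ are universal. The mean width of a bounded set $T$ is $w(T)=\mathbb E\sup_{v\in T}\langle Z,v\rangle$, where $Z$ is standard Gaussian. A *normalized Gaussian matrix* with $m$ rows has independent $\mathcal N(0,1/m)$ entries. A program *recovers* $x^*$ if $x^*$ is its unique minimizer.

## 2 Main Results

### 2.1 Separated Signals and Conditioning

**Definition 2.1 (Signal class).** Let $s\ge1$ and $(s+1)/n\le\Delta\le1/8$. Put

$$\ell=\Big\lceil\frac{\Delta n}{s+1}\Big\rceil,\qquad H=s\log\frac ns.$$

The class $\mathcal G$ consists of all $x\in\mathbb R^n$ with exactly $s$ jumps whose $s+1$ constant pieces have length at least $\ell$.

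These are the $\Delta$-separated signals of [GMS20]. For $\Delta=(s+1)/n$, the class contains all signals with $s$ jumps. Note that

$$\frac{s+1}{2\Delta}\le\frac n\ell\le\frac{2s}\Delta.\tag{2.1}$$

For convex $f\colon\mathbb R^n\to\mathbb R$, let $\mathcal D(f,x)$ be the descent cone, generated by $\{v: f(x+v)\le f(x)\}$.

**Definition 2.2 (Condition number).** The *gain* and the *margin* of $A$ are

$$L(A)=\sup_{x\ne x'\in\mathcal G}\frac{\|A(x-x')\|}{\|x-x'\|},\qquad\mu_f(A)=\inf_{x\in\mathcal G}\ \inf_{0\ne v\in\mathcal D(f,x)}\frac{\|Av\|}{\|v\|}.$$

We set $\kappa_f(A)=L(A)/\mu_f(A)$, and $\kappa_f(A)=\infty$ if the margin vanishes. The index is dropped for $f=\|\nabla\cdot\|_1$. Finally, $m^*(\kappa)$ is the least number of rows of a matrix with $\kappa(A)\le\kappa$.

The margin has two known meanings.

- Suppose that $x^*\in\mathcal G$ and $\|Ax^*-y\|\le\eta$. Then every $z$ with $\|Az-y\|\le\eta$ and $f(z)\le f(x^*)$ satisfies $\|z-x^*\|\le2\eta/\mu_f(A)$. No smaller constant works for all such $x^*$, $y$, $z$. This is the mechanism behind the noise term in [GMS20].
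- The margin is the operator-norm distance from $A$ to the matrices for which exact recovery fails somewhere on $\mathcal G$ [AL14, RBA15].

The gain fixes the scale, so that noise cannot be suppressed by amplifying the signal. For $x,x'\in\mathcal G$, one of $\pm(x-x')$ is a descent direction, so $\kappa_f(A)\ge1$.

### 2.2 The Optimal Sampling Rate

With a sufficiently large universal constant $C_0$, put

$$\Lambda(\kappa)=\log\kappa+C_0\log(2+\log\kappa),\qquad\kappa\ge1.$$

**Theorem 2.3 (Lower bounds for every matrix).** *Let $A\in\mathbb R^{m\times n}$ and $1\le\kappa<\infty$.*

*(a) If $\kappa(A)\le\kappa$, then $m\ge s\log(n/s)/\Lambda(\kappa)$.*

*(b) If $\kappa_f(A)\le\kappa$ for some convex $f$, which may depend on $A$, then $m>s$ and*
$$m+1\ge\big(s-\tfrac12\big)\log(n/s)/\Lambda(\kappa).$$

*(c) If $\kappa(A)\le\kappa$, then $m\ge s/(18\kappa\sqrt\Delta)$.*

*(d) If $s\ge2$ and (TV-1) recovers every signal in $\mathcal G$, then $m\gtrsim s\log(1/\Delta)$.*

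Parts (a) and (b) carry the main novelty. Part (c) is a short width argument with test vectors like those of [CX15], and part (d) follows from [FPRU10].

**Theorem 2.4 (Matching matrices).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\kappa\ge C_\varepsilon$,*

$$m^*(\kappa)\le(1+\varepsilon)\frac{s\log(n/s)}{\log\kappa}+C_\varepsilon\Big(s\log\frac1\Delta+\frac s{\kappa\sqrt\Delta}\Big).\tag{2.2}$$

Together, the two theorems answer the question of the introduction.

**Corollary 2.5.** *(a) For $s\ge2$ and $\kappa$ above a universal constant,*

$$m^*(\kappa)\asymp\frac{s\log(n/s)}{\log\kappa}+s\log\frac1\Delta+\frac s{\kappa\sqrt\Delta}.$$

*(b) Fix $\Delta$ and let $s\ge1$ vary arbitrarily. If $\kappa\to\infty$ and $\log\kappa=o(\log(n/s))$, then*

$$m^*(\kappa)=(1+o(1))\,\frac{s\log(n/s)}{\log\kappa}.$$

We point out three consequences.

First, let $\Delta$ be fixed. By [GLCS20] and a union bound over jump positions and signs, a Gaussian matrix with $O(s\log(n/s))$ rows has bounded condition number. No matrix with bounded condition number improves on this order.

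Second, a matrix with $m\le Ks$ rows, for fixed $K$, has $\kappa(A)\ge(n/s)^{1/K-o(1)}$ as $n/s\to\infty$. Polynomial ill-conditioning is thus unavoidable for every scheme with $O(s)$ measurements.

Third, without separation we obtain $m\cdot\kappa(A)\gtrsim\sqrt{sn}$ for every matrix. Fourier measurements escape the $\sqrt{sn}$ rate only at the price of a correspondingly large condition number.

### 2.3 Exact Recovery with Perturbed Matrices

The next result concerns the actual minimizer of (TV-1). We perturb a designed matrix $A_0$ to $A=A_0+\sigma G$, where $G$ is normalized Gaussian. The decoder knows $A$, and the data are noiseless.

**Theorem 2.6.** *(a) There is a probability distribution on $\mathcal G$, depending only on $n$ and $s$, with the following property. Let $L(A_0)\le1$, $0<\sigma\le1$, $0<\varepsilon\le1/2$, and*

$$m\le(1-\varepsilon)\,\frac{s\log(n/s)}{\Lambda(1/\sigma)}.$$

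*If $x^*$ is drawn from this distribution independently of $G$, then (TV-1) recovers it with probability at most $(n/s)^{-\varepsilon s}$.*

*(b) For $\varepsilon>0$ and $\kappa\ge C_\varepsilon$, there is a matrix $A_0$ with $L(A_0)\le1$ whose number of rows $m$ obeys the bound (2.2), such that the following holds. If $0<\sigma\le1/(3\kappa)$, then with probability at least $1-e^{-m}$, (TV-1) recovers every signal in $\mathcal G$.*

For fixed $\Delta$ and $1\ll\log(1/\sigma)\ll\log(n/s)$, the best design therefore has its threshold at $s\log(n/s)/\log(1/\sigma)$, for uniform and non-uniform recovery alike. In other words, the number of measurements times the number of accurate digits of the matrix must cover the description length of the jump set.

### 2.4 Recovery Without Convexity

The signal class itself imposes no such requirement.

**Theorem 2.7.** *There is a matrix $A$ with $m\lesssim s\log(1/\Delta)$ rows such that*

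$$c\|x-x'\|\le\|A(x-x')\|\le\|x-x'\|\qquad\text{for all }x,x'\in\mathcal G.$$

*In particular, if $x^*,\hat x\in\mathcal G$ both fit $y$ up to an error $\eta$, then $\|\hat x-x^*\|\lesssim\eta$.*

For fixed $\Delta$ and bounded condition number, every convex regularizer thus loses a factor of order $\log(n/s)$ against this decoder, even when both use their best matrices.

### 2.5 The Geometry Behind the Bounds

The unit steps satisfy $\|1_{>t}-1_{>t'}\|=|t-t'|^{1/2}$. They form a *snowflake* of a line segment, and $A$ maps them to a curve in $\mathbb R^m$. By Assouad's theorem [Ass83], a snowflake embeds into a space of bounded dimension with bounded distortion. This is the source of Theorem 2.7.

Well-conditioned TV minimization asks for more: each point of the curve must be a sharp vertex of its convex hull. We show that sharpness forces each normal cone to occupy a fraction of about $\kappa^{-m}$ of all directions. With $s$ jumps, there are about $(n/s)^s$ disjoint normal cones, so $\kappa^m$ must be at least about $(n/s)^s$.

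For the construction, we use a Koch curve of dimension close to two and lift it to a paraboloid. Its two coordinates localize a jump across a range of scales of ratio $\beta$, at a cost of about $\sqrt\beta$ in conditioning. Each coordinate hence resolves a factor of about $\kappa$, which matches the packing bound. To keep the constant equal to one, many scales share one lifting coordinate, and the spatial windows of different groups of scales are staggered.

### 2.6 Limitations and Possible Refinements

The condition number controls all feasible points whose objective value is at most that of $x^*$. A large condition number does not by itself imply that the exact minimizer reacts badly to measurement noise. We leave open whether a finely tuned, unperturbed matrix with $O(s)$ rows can make that minimizer robust uniformly in $n$. By Theorem 2.6, such a matrix would lose even exact recovery under polynomially small random perturbations.

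The matrices of Theorem 2.4 depend on $s$, $\Delta$, and $\kappa$ and contain random factors. Theorem 2.7 makes no claim about efficient decoding.

## 3 Conclusion and Outlook

For fixed separation and bounded condition number, the rate of [GMS20] can be improved to $s\log(n/s)$ and no further, whichever matrix and convex regularizer are used. Below this rate, the condition number grows exponentially in $s\log(n/s)/m$.

Two questions seem natural. Can a convex regularizer exploit the difference between $s$ and $s-\frac12$ in Theorem 2.3? And what is the corresponding law for images, where translates of a shape also form a snowflake?

## 4 Proofs

### 4.1 Gaussian Tools

Besides Gaussian concentration and the Sudakov–Fernique inequality, we use the following facts.

**(G1)** [Gor88, AL14] Let $G$ be normalized Gaussian with $m$ rows, let $T$ be a subset of the unit ball, and let $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$:

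$$\sqrt m\,\|Gv\|\le\sqrt m+w(T)+t\quad\text{for all }v\in T,$$
$$\sqrt m\,\|Gv\|\ge\sqrt m-1-w(T)-t\quad\text{for all unit vectors }v\in T.$$

**(G2)** A union of $M$ subsets $T_e$ of the unit ball has width at most $\max_e w(T_e)+\sqrt{2\log M}$. Within the unit ball of $\mathbb R^N$:

- a $d$-dimensional subspace has width at most $\sqrt d$;
- the set $\{\|v\|_1\le\sqrt s\}$, with $s\le N$, has width $\lesssim\sqrt{s\log(2N/s)}$ [PV13];
- the nondecreasing vectors have width at most $\sqrt{\log(eN)}$ [ALMT14].

**(G3)** [Roy14] For a centered Gaussian measure, the measure of a finite intersection of symmetric closed convex sets is at least the product of their measures.

### 4.2 Proof of Theorem 2.3

#### Step 1: A Family of Staircases

Let $b=\lfloor n/(2s+1)\rfloor$. Since $n\ge8(s+1)$ and by (2.1), we have $b\ge\ell$ and $n/(4s)\le b\le n/(2s)$. Define

$$W_i=\{(2i-1)b+1,\dots,2ib\},\qquad\mathcal P=W_1\times\dots\times W_s,\qquad x_p=\sum_{i=1}^s1_{>p_i}\quad(p\in\mathcal P).$$

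These $b^s$ staircases belong to $\mathcal G$ and have total variation $s$. Their mutual distances are at most $\sqrt{sb}$. Put $\lambda=1+2H/m$, so that $s\log(eb)\le\lambda m$.

Define $z_p\in\mathbb R^n$ by

$$(z_p)_j=|j-p_i|^{1/2}-|j-1-p_i|^{1/2}\quad\text{if }j-1,j\in W_i,$$

and by zero elsewhere. Telescoping gives

$$\langle z_p,x_p-x_q\rangle=\sum_i|p_i-q_i|^{1/2},\qquad\|z_p\|^2\le2s\sum_{j\le b}\frac1j\le2\lambda m.\tag{4.1}$$

#### Step 2: A Volume Bound

Let $\Xi_p$ be the set of $\xi\in\mathbb R^m$ with $\|\xi\|\le\sqrt m$ and

$$|\langle\xi,A(1_{>p_i}-1_{>t})\rangle|\le\tfrac12|t-p_i|^{1/2}\qquad\text{for all }i\text{ and }t\in W_i.$$

By (4.1),

$$\langle z_p+A^{\mathsf T}\xi,\,x_p-x_q\rangle\ge\tfrac12\qquad(\xi\in\Xi_p,\ q\ne p).\tag{4.2}$$

**Lemma 4.1.** *Let $K\ge1$. Suppose that $\|A(1_{>t}-1_{>t'})\|\le K|t-t'|^{1/2}$ whenever $t,t'$ lie in the same $W_i$. Then $\operatorname{vol}(\Xi_p)\ge(c/(K\lambda))^m$ for every $p$.*

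*Proof.* Let $\xi\sim\mathcal N(0,\theta^2I_m)$ with $\theta=c_0/(K\lambda)$ and a small constant $c_0\le1/2$. For $i\in[s]$ and $1\le r\le\lceil\log_2b\rceil$, put

$$X_{ir}=\max\big\{|\langle\xi,A(1_{>p_i}-1_{>t})\rangle|:\ t\in W_i,\ |t-p_i|\le2^r\big\}.$$

Sudakov–Fernique comparison with $\theta K$ times a two-sided Brownian motion yields $\mathbb EX_{ir}\lesssim\theta K2^{r/2}$. If $c_0$ is small enough, Markov's inequality gives

$$\mathbb P\big(X_{ir}\le2^{(r-3)/2}\big)\ge1-\frac1{2\lambda}\ge e^{-1/\lambda}.$$

There are at most $2\lambda m$ such events. Moreover, $\mathbb P(\|\xi\|\le\sqrt m)\ge1/2$. All these events are symmetric and convex. Their intersection lies in $\Xi_p$, as one sees by choosing $r$ with $2^{r-1}\le|t-p_i|\le2^r$.

By (G3), $\mathbb P(\xi\in\Xi_p)\ge e^{-2m}/2$. The density of $\xi$ is at most $\theta^{-m}$, and the claim follows. ∎

#### Step 3: Proof of Parts (a) and (b)

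Normalize $L(A)=1$, so that $\mu_f(A)\ge1/\kappa$. Each vector $1_{>t}-1_{>t'}$ in Lemma 4.1 is a difference of two staircases, so the lemma applies with $K=1$. Also, $A$ is injective on $\mathcal G$, which contains an open subset of an $(s+1)$-dimensional subspace. Hence $m>s$.

Let $Q_p$ be the convex hull of the vectors $x_p-x_q$ with $f(x_q)\le f(x_p)$. By convexity, $-Q_p\subset\mathcal D(f,x_p)$. Therefore

$$\min_{v\in Q_p}\ \max_{\|u\|\le\kappa\|z_p\|}\langle A^{\mathsf T}u-z_p,v\rangle\ge0.$$

The minimax theorem provides $u_p$ with $\|u_p\|\le\kappa\sqrt{2\lambda m}$ and $\langle A^{\mathsf T}u_p-z_p,v\rangle\ge0$ on $Q_p$. Put $\Omega_p=u_p+\Xi_p$. By (4.2),

$$\langle u,Ax_p\rangle\ge\langle u,Ax_q\rangle+\tfrac12\qquad\text{if }u\in\Omega_p,\ q\ne p,\ f(x_q)\le f(x_p).\tag{4.3}$$

All sets $\Omega_p$ lie in the ball of radius $3\kappa\sqrt{\lambda m}$, whose volume is at most $(C\kappa\sqrt\lambda)^m$.

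For total variation, the values $f(x_p)$ coincide, so (4.3) shows that the $\Omega_p$ are disjoint. Comparing volumes gives

$$b^s\le(C\kappa\lambda^{3/2})^m.\tag{4.4}$$

For general $f$, we bound the overlap instead. The idea is related to length estimates for steepest descent curves [MP91]. Fix $u$ in the ball. By (4.3), the numbers $\langle u,Ax_p\rangle$ with $u\in\Omega_p$ are pairwise at least $1/2$ apart. They lie in an interval of length $3\kappa\sqrt{\lambda m}\sqrt{sb}$. Since $s<m$, at most $7\kappa m\sqrt{\lambda b}$ of the sets contain $u$. Using $m\le2^m$, we obtain

$$b^{s-1/2}\le(C\kappa\lambda^{3/2})^{m+1}.\tag{4.5}$$

Let $X=H/m$ in case (4.4), and $X=(s-\frac12)\log(n/s)/(m+1)$ in case (4.5). In both cases, $\lambda\le1+8X$. From $b\ge n/(4s)$ and $s<m$, we get

$$X\le\log\kappa+\tfrac32\log(1+8X)+C.$$

This first implies $X\le2\log\kappa+C$. Inserting that bound on the right gives $X\le\Lambda(\kappa)$.

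#### Step 4: Proof of Parts (c) and (d)

For (c), we may assume $m<n$, since $s/\sqrt\Delta\le n$. Let $x\in\mathcal G\cap\{0,1\}^n$ jump at $\ell,2\ell,\dots,s\ell$ and vanish on its last piece. Then $\|\nabla x\|_1=s$ and $\|x\|\le\sqrt{s\ell}$. Since $2x\in\mathcal G$, we also have $\|Ax\|\le L(A)\|x\|$.

Split $[n]$ into $m+1$ intervals of length at least $n/(2(m+1))$. Some nonzero $u\in\ker A$ is constant on each of them. By Cauchy–Schwarz, $\|\nabla u\|_1\le3(m+1)\|u\|/\sqrt n$. Scale $u$ so that this upper bound equals $s$. Then $u-x$ is a descent direction at $x$, and hence $\|u-x\|\le\|Ax\|/\mu(A)\le\kappa\|x\|$. It follows that

$$\frac{s\sqrt n}{3(m+1)}=\|u\|\le2\kappa\sqrt{s\ell}.$$

With (2.1), this gives $2m\ge m+1\ge s/(9\kappa\sqrt\Delta)$.

For (d), we use the following result [FPRU10; FR13, Thm. 10.11]. If every $2r$-sparse $a\in\mathbb R^N$ minimizes $\|\cdot\|_1$ among the vectors with the same $m$ linear measurements, then $m\ge r\log(N/(4r))/\log9$.

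Take $N=\lfloor n/\ell\rfloor-1\ge s/(2\Delta)$ and $r=\lfloor s/2\rfloor$, and measure $a$ by $A\sum_ja_j1_{>j\ell}$. Every $a$ with exactly $s$ nonzero entries corresponds to a signal in $\mathcal G$ with total variation $\|a\|_1$, so it is a minimizer. Being a minimizer passes to limits, and thus to all $s$-sparse $a$. Finally, $N/(4r)\ge1/(4\Delta)\ge\Delta^{-1/3}$. ∎

### 4.3 Proof of Theorem 2.6(a)

We draw $x^*=x_p$ with $p$ uniform in $\mathcal P$. If $m\le s$, then $\ker A$ contains a nonzero vector whose jumps are among those of $x_p$. Near $x_p$, total variation is affine in this direction, so recovery fails. We therefore assume $m>s$.

Let $\mathcal E$ be the event that $\|G(1_{>t}-1_{>t'})\|\le(1+4\sqrt\lambda)|t-t'|^{1/2}$ whenever $t,t'$ lie in the same $W_i$. Gaussian concentration gives

$$\mathbb P(\mathcal E^c)\le sb^2e^{-8\lambda m}\le b^{-s}.$$

On $\mathcal E$, Lemma 4.1 applies to $A=A_0+\sigma G$ with $K=6\sqrt\lambda$.

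Consider the disjoint deterministic cones

$$\mathcal C_p=\{z\in\mathbb R^n:\ \langle z,x_p-x_q\rangle>0\text{ for all }q\ne p\},$$

and let $\mathcal S_p$ be the event that $x_p$ is recovered. On $\mathcal S_p$, some $A^{\mathsf T}u_0$ is a subgradient of $\|\nabla\cdot\|_1$ at $x_p$. Then $u_0\ne0$, and $\langle A^{\mathsf T}u_0,x_p-x_q\rangle\ge0$ for all $q$. Rescale $u_0$ to norm $2\sqrt m$, and put $a=\sigma/\lambda\le1$.

Every $u\in u_0+a\Xi_p$ lies in the shell $\Sigma=\{\sqrt m\le\|u\|\le3\sqrt m\}$. By (4.2), it also satisfies $A^{\mathsf T}u+az_p\in\mathcal C_p$. Fubini's theorem yields

$$\mathbb P(\mathcal S_p\cap\mathcal E)\,\Big(\frac{ca}{\lambda^{3/2}}\Big)^m\le\int_\Sigma\mathbb P(A^{\mathsf T}u+az_p\in\mathcal C_p)\,du.\tag{4.6}$$

Fix $u\in\Sigma$. The vector $A^{\mathsf T}u$ is Gaussian with covariance $\tau^2I_n$, where $\tau\ge\sigma$. By (4.1), the likelihood ratio of its shift by $az_p$ has $L^\lambda$-norm

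$$\exp\Big(\frac{(\lambda-1)a^2\|z_p\|^2}{2\tau^2}\Big)\le e^m.$$

Applying Hölder's inequality twice and using the disjointness of the cones, we find

$$\sum_p\mathbb P(A^{\mathsf T}u+az_p\in\mathcal C_p)\le e^m\sum_p\mathbb P(A^{\mathsf T}u\in\mathcal C_p)^{1-1/\lambda}\le e^mb^{s/\lambda}\le e^{2m}.$$

Now sum (4.6) over $p$. Since $\operatorname{vol}(\Sigma)\le C^m$ and $b^{-s}\le4^me^{-H}$, the probability of recovery is at most

$$b^{-s}\Big(1+\big(C\lambda^{5/2}/\sigma\big)^m\Big)\le e^{-H}\Big(\frac{C'(1+2H/m)^{5/2}}\sigma\Big)^m,$$

with a universal $C'\ge1$. The right-hand side increases with $m$. We may thus replace $m$ by $(1-\varepsilon)H/\Lambda$, where $\Lambda=\Lambda(1/\sigma)$. Then $1+2H/m\le1+4\Lambda$, and $C'(1+4\Lambda)^{5/2}/\sigma\le e^\Lambda$ if $C_0$ is large enough. The resulting bound is $e^{-\varepsilon H}$. ∎

### 4.4 Proof of Theorems 2.4 and 2.6(b)

Fix an integer $k\ge4$, to be chosen in terms of $\varepsilon$. In this subsection, constants may depend on $k$ unless they are called universal, and $\kappa$ is large in terms of $k$. Put

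$$\alpha=\frac12+\frac1{2k},\qquad h=\frac\ell{k+3},\qquad R=\frac\kappa{\log\kappa},$$

and define $\beta\ge2$ by $\beta^{1/2+1/k}=R$. The mesh size $h$ need not be an integer. Let $\mathcal D$ be the union of the TV descent cones at all $x\in\mathcal G$.

#### Step 1: A Closed Snowflake Curve

The following fact is classical.

**Lemma 4.2.** *There is a $1$-periodic map $\gamma\colon\mathbb R\to\mathbb R^2$ with $\gamma(0)=0$ and*
$$\|\gamma(t)-\gamma(t')\|\asymp\operatorname{dist}(t-t',\mathbb Z)^\alpha.$$

*Proof.* Take the isosceles triangle with base $[0,1]$ and legs of length $2^{-\alpha}$. Its base angle $\theta$ is less than $\pi/4$. Two similarities $S_0,S_1$ map the triangle into itself, and its base onto the legs from $0$ to the apex and from the apex to $1$. Their images meet only at the apex, with an angular gap $\pi-4\theta>0$.

The Koch curve $\varphi$ satisfies $\varphi(t)=S_0\varphi(2t)$ for $t\le\frac12$ and $\varphi(t)=S_1\varphi(2t-1)$ for $t\ge\frac12$. Dyadic intervals of length $2^{-j}$ have images of diameter at most $2^{-j\alpha}$, which gives the upper bound for $\varphi$.

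The second subtriangle avoids $0$, so scaling gives $\|\varphi(t)-\varphi(0)\|\gtrsim t^\alpha$. The same holds at the other endpoint. For $t\le\frac12\le t'$, the angular gap then yields

$$\|\varphi(t)-\varphi(t')\|\gtrsim\|\varphi(t)-\varphi(\tfrac12)\|+\|\varphi(t')-\varphi(\tfrac12)\|\gtrsim(t'-t)^\alpha.$$

All other pairs reduce to this case by self-similarity.

Finally, place four copies of $\varphi$ outward on the sides of a unit square. Adjacent triangles have an angular gap at their common corner, and opposite triangles are at distance one. The same estimates therefore hold for the closed curve. ∎

#### Step 2: Localized Features

Let $J\ge1$ be the least integer with $\beta^{kJ}\ge\ell$. Put $T_j=4h\beta^{-j}$ and $\gamma_j(t)=\gamma(t/T_j)$. For $0\le g<J$, *group $g$* consists of the indices $gk\le j<(g+1)k$. With $j$ ranging over group $g$, define

$$\Gamma_g(t)=\Big(\big(\sqrt{T_j}\,\gamma_j(t)\big)_j,\ \sum_j\sqrt{T_j}\,\|\gamma_j(t)\|^2\Big)\in\mathbb R^{2k+1}.$$

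The last coordinate is the paraboloid lift known from Voronoi diagrams. The vector $u_g(\nu)=((-2\gamma_j(\nu))_j,1)$ has bounded norm, and

$$P_g(t,\nu):=\langle u_g(\nu),\Gamma_g(t)-\Gamma_g(\nu)\rangle=\sum_j\sqrt{T_j}\,\|\gamma_j(t)-\gamma_j(\nu)\|^2\ge0.$$

Every distance $1\le\delta<2h$ lies in $(T_{j+1}/2,T_j/2]$ for exactly one $0\le j<kJ$. We say that $\delta$ *belongs to* the group of $j$. If $\delta=|t-\nu|$ belongs to group $g$, then

$$P_g(t,\nu)\gtrsim\sqrt{T_j}\,(\delta/T_j)^{2\alpha}=\sqrt\delta\,(\delta/T_j)^{1/2+1/k}\gtrsim\sqrt\delta/R.\tag{4.7}$$

Summing geometric series, and using $\alpha>1/2$, we also obtain

$$\sum_g\sup_t\|\Gamma_g(t)\|_1\lesssim\sqrt h,\qquad\sum_g\|\Gamma_g(t+\delta)-\Gamma_g(t)\|_1\lesssim\sum_{j\ge0}\sqrt{T_j}\min\{1,(\delta/T_j)^\alpha\}\lesssim\sqrt\delta\tag{4.8}$$

for all $\delta>0$.

To localize these curves, we use *hats* and staggered *windows*:

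$$\chi_r(t)=\max\{0,1-|t/h-r|\},\qquad\omega_{g,a}=\sum_{r=ak+g}^{ak+g+k-1}\chi_r\qquad(r,a\in\mathbb Z).$$

The hats form a partition of unity, and so do the windows of each group. Let $\Psi(t)\in\mathbb R^N$ list the coordinates $\sqrt h\,\chi_r(t)$ and the blocks $\omega_{g,a}(t)\Gamma_g(t)$. We omit hats and windows that vanish on all of $[0,n]$. Define

$$Fv=\sum_{t=1}^{n-1}(\nabla v)_t\,\Psi(t).\tag{4.9}$$

From (4.8) and $\sum_r|\chi_r(t+\delta)-\chi_r(t)|\le2\min\{1,\delta/h\}$, we get

$$\|\Psi(t)\|_1\lesssim\sqrt h,\qquad\|\Psi(t)-\Psi(t')\|_1\lesssim|t-t'|^{1/2}.$$

The next lemma therefore shows that $L(F)\lesssim1$.

**Lemma 4.3.** *Let $\Psi$ be any map with $\|\Psi(t)\|\le K\sqrt\ell$ and $\|\Psi(t)-\Psi(t')\|\le K|t-t'|^{1/2}$. Suppose that each coordinate vanishes outside an interval of length less than $\ell$. Then (4.9) satisfies $L(F)\le2K$.*

*Proof.* Let $z=x-x'$ with $x,x'\in\mathcal G$. Let $t_1<\dots<t_r$ be the union of the two jump sets, and put $t_0=0$, $t_{r+1}=n$. Write $z^{(a)}$ for the value of $z$ on $(t_a,t_{a+1}]$. With $\Psi_a=\Psi(t_a)$ for $a\in[r]$ and $\Psi_0=\Psi_{r+1}=0$, we have

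$$Fz=\sum_{a=0}^rz^{(a)}(\Psi_a-\Psi_{a+1}).$$

Each coordinate is nonzero in at most two of the $\Psi_a$, so it occurs in at most four terms. Moreover, $\|\Psi_a-\Psi_{a+1}\|^2\le K^2(t_{a+1}-t_a)$. For the first and last piece, this holds because they have length at least $\ell$. Cauchy–Schwarz gives $\|Fz\|^2\le4K^2\|z\|^2$. ∎

Let $x\in\mathcal G$ have jumps $\nu_1<\dots<\nu_s$. Put

$$r_i=\lfloor\nu_i/h\rfloor,\qquad I_i=\big((r_i-1)h,(r_i+2)h\big)\cap\mathbb Z.$$

The hats $\chi_{r_i-1},\dots,\chi_{r_i+2}$, the windows containing one of them, and the associated coordinates of $\Psi$ are called *active for $i$*. All other hats and windows vanish on $I_i$. Since $r_{i+1}-r_i\ge k+3$, nothing is active for two jumps.

Group $g$ has one active window for $i$, unless $g$ is congruent to $r_i$, $r_i+1$, or $r_i+2$ modulo $k$. In that case it has two. So each jump has at most

$$D:=4+(2k+1)\big(J+3\lceil J/k\rceil\big)\le\Big(1+\frac8k\Big)\frac{\log\ell}{\log R}+C\tag{4.10}$$

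active coordinates. Here we used $J\le1+\log\ell/(k\log\beta)$. By (2.1), we also have $s\le N\lesssim Ds/\Delta$.

#### Step 3: Decomposing Descent Directions

A vector is *unimodal* if its entries are first nondecreasing and then nonincreasing. The splitting into near and far parts below follows the practice in super-resolution [CF13].

**Lemma 4.4.** *Let $v$ be a TV descent direction at $x\in\mathcal G$, and put $\Phi=\|Fv\|$.*

*(a) The inactive coordinates of $Fv$ have $\ell^1$-norm $\lesssim\sqrt s\,\Phi$.*

*(b) There is a decomposition $v=v_0+\sum_{i=1}^s(U_i^+-U_i^-)$ with nonnegative unimodal vectors $U_i^\pm$ such that*

$$\|\nabla v_0\|_1\lesssim\sqrt{s/\ell}\;\Phi,\qquad\sum_i\big(\|U_i^+\|+\|U_i^-\|\big)\lesssim R\sqrt s\,\Phi.$$

*Proof.* Write $d=\nabla v$, let $S=\{\nu_1,\dots,\nu_s\}$, and let $\zeta_i$ be the sign of the $i$-th jump. The descent condition implies

$$\sum_i\zeta_id_{\nu_i}+\sum_{t\notin S}|d_t|\le0.\tag{4.11}$$

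*Coarse estimates.* The function $q=\sum_i\zeta_i(\chi_{r_i}+\chi_{r_i+1})$ satisfies $|q|\le1$ and $q(\nu_i)=\zeta_i$. It vanishes at all integers outside $\bigcup_iI_i$. By (4.11),

$$E_{\rm far}:=\sum_{t\notin\bigcup_iI_i}|d_t|\le\sum_{t\notin S}\big(|d_t|-q(t)d_t\big)\le-\sum_tq(t)d_t\le\sqrt{2s/h}\;\Phi.$$

Since $\|\Psi(t)\|_1\lesssim\sqrt h$, this proves (a).

Put $\bar d_i=\sum_{t\in I_i}d_t$. The four active hats sum to one on $I_i$, so

$$\sum_i|\bar d_i|\le2\sqrt{s/h}\;\Phi+E_{\rm far}\le4\sqrt{s/h}\;\Phi.$$

Using (4.11) again, we get

$$E_{\rm opp}:=\sum_i\sum_{t\in I_i\setminus\{\nu_i\}}\big(|d_t|-\zeta_id_t\big)\le-\sum_i\zeta_i\bar d_i\le4\sqrt{s/h}\;\Phi.$$

*Fine estimates.* Let $y_{ig}\in\mathbb R^{2k+1}$ be the sum of the one or two blocks of $Fv$ in group $g$ that are active for $i$. Then $\sum_{i,g}\|y_{ig}\|^2\le2\Phi^2$. The corresponding windows sum to one on $I_i$ and vanish on every other $I_{i'}$. Thus (4.8) gives

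$$\sum_{i,g}\Big\|y_{ig}-\sum_{t\in I_i}d_t\Gamma_g(t)\Big\|\lesssim\sqrt h\,E_{\rm far}.$$

Set $\pi_{ig}=\sum_{t\in I_i}|d_t|P_g(t,\nu_i)$. By the definition of $P_g$,

$$\pi_{ig}=\sum_{t\in I_i\setminus\{\nu_i\}}\big(|d_t|-\zeta_id_t\big)P_g(t,\nu_i)+\zeta_i\Big\langle u_g(\nu_i),\sum_{t\in I_i}d_t\Gamma_g(t)-\bar d_i\Gamma_g(\nu_i)\Big\rangle.$$

Hence $0\le\pi_{ig}\le C\|y_{ig}\|+e_{ig}$, with errors $e_{ig}\ge0$ that satisfy

$$\sum_{i,g}e_{ig}\lesssim\sqrt h\,\Big(E_{\rm opp}+E_{\rm far}+\sum_i|\bar d_i|\Big)\lesssim\sqrt s\,\Phi.$$

Cauchy–Schwarz over $i$ now yields

$$\sum_i\Big(\sum_g\pi_{ig}^2\Big)^{1/2}\lesssim\sqrt s\,\Phi.\tag{4.12}$$

*The decomposition.* Put $v_i=\sum_{t\in I_i}d_t(1_{>t}-1_{>\nu_i})$ and $v_0=v-\sum_iv_i$. Then $\|\nabla v_0\|_1=E_{\rm far}+\sum_i|\bar d_i|$, which has the required size.

Each term of $v_i$ is a multiple of the indicator of an interval that ends at $\nu_i$ or starts at $\nu_i+1$. Collecting the positive and the negative multiples gives $v_i=U_i^+-U_i^-$ with nonnegative unimodal $U_i^\pm$.

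Write $\delta_t=|t-\nu_i|<2h$. Let $a_{ig}$ be the sum of $|d_t|\sqrt{\delta_t}$ over those $t\in I_i$ for which $\delta_t$ belongs to group $g$. By (4.7), $a_{ig}\lesssim R\pi_{ig}$. Distances belonging to groups $g$ and $g'$ differ by a factor of at least $2^{|g-g'|-1}$. Therefore

$$\|U_i^\pm\|^2\le\sum_{t,t'\in I_i}|d_t||d_{t'}|\min\{\delta_t,\delta_{t'}\}\lesssim\sum_{g,g'}2^{-|g-g'|/2}a_{ig}a_{ig'}\lesssim\sum_ga_{ig}^2.$$

Together with (4.12), this proves (b). ∎

#### Step 4: Compressing the Features

The active set is determined by $(r_1,\dots,r_s)$. Hence there are at most

$$\big(en/(hs)\big)^s\le\exp\big(Cs\log(1/\Delta)\big)$$

active sets, each of size at most $sD$. By Lemma 4.4(a) and (G2), the normalized nonzero vectors in $F\mathcal D$ have width at most

$$w_1:=\sqrt{sD}+C\sqrt{s\log(D/\Delta)}.$$

For $x,x'\in\mathcal G$, the vector $F(x-x')$ is supported on the union of two active sets. After normalization, these vectors have width $\lesssim w_1$.

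Let $m_1=\lceil(1+1/k)^2(w_1+3)^2\rceil$. By (G1) with $t=2$, there is a matrix $B$ with $m_1$ rows such that

$$L(BF)\lesssim1,\qquad\|BFv\|\ge\frac{\|Fv\|}{k+1}\quad(v\in\mathcal D).\tag{4.13}$$

Use $(a+b)^2\le(1+1/k)a^2+(k+1)b^2$ and $C\log D\le D/k+C'$. With (4.10) and $\ell\le n/s$, we obtain

$$m_1\le\Big(1+\frac1k\Big)^4\Big(1+\frac8k\Big)\frac H{\log R}+Cs\log\frac1\Delta.\tag{4.14}$$

#### Step 5: The Remaining Directions

It remains to treat directions for which $\|Fv\|$ is small. The following estimate shows that they have small width.

**Lemma 4.5.** *Let $T$ be a subset of the unit ball of $\mathbb R^n$. Suppose that each of its elements has the form $v_0+\sum_e\pm U_e$, with nonnegative unimodal $U_e$, $\|\nabla v_0\|_1\le\tau_1$, and $\sum_e\|U_e\|\le\tau_2$. Then, for every $M\in[n]$ and with a universal constant,*

$$w(T)\lesssim\sqrt M+\tau_1\sqrt{n/M}+\tau_2\sqrt{\log(en/M)}.$$

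*Proof.* Put $Q=n/M$, and split $[n]$ into $M$ intervals with lengths in $[Q/2,2Q]$. For such an interval $I$, let $\mathcal K_I$ be the closed convex set of $y\in\mathbb R^I$ such that

1. all partial sums of $y$ are at most $C\sqrt Q$ in absolute value;
2. $|\langle y,U\rangle|\le C\sqrt{\log(eQ)}\,\|U\|$ for all unimodal $U\in\mathbb R^I$.

The unimodal vectors form a union of at most $|I|+1$ products of two monotone cones. By (G2), those in the unit ball have width $\lesssim\sqrt{\log(eQ)}$. The inequalities of Kolmogorov and Markov thus give $\mathbb P(Z_I\in\mathcal K_I)\ge1/2$ for large $C$. By Gaussian concentration, $\mathbb E\operatorname{dist}(Z_I,\mathcal K_I)^2\lesssim1$.

Project each $Z_I$ onto $\mathcal K_I$ and then subtract the mean of the projection. By property 1, the subtracted vector has bounded norm. We obtain $y\in\mathbb R^n$ with $\mathbb E\|Z-y\|^2\lesssim M$. On each interval, $y$ has sum zero and satisfies properties 1 and 2 with a larger constant. Summation by parts gives

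$$|\langle y_I,z_I\rangle|\lesssim\sqrt Q\,\|\nabla(z_I)\|_1\qquad\text{for all }z\in\mathbb R^n.\tag{4.15}$$

In particular, $|\langle y,v_0\rangle|\lesssim\tau_1\sqrt Q$.

Now let $U$ be nonnegative and unimodal. Apply property 2 on an interval containing a maximizer of $U$ and on its neighbors. Beyond these, $U$ is monotone on each side and bounded by $\|U\|\sqrt{2/Q}$. There, (4.15) contributes $O(\|U\|)$ in total. Hence $|\langle y,U\rangle|\lesssim\sqrt{\log(eQ)}\,\|U\|$.

The claim follows from $\langle Z,v\rangle\le\|Z-y\|+\langle y,v\rangle$. ∎

#### Step 6: Assembling the Matrix

Let $G_2$ be normalized Gaussian with $m_2\ge H/\log^2\kappa$ rows, and put

$$A=\begin{bmatrix}BF\\ G_2/\log\kappa\end{bmatrix}.$$

The set $\mathcal G-\mathcal G$ lies in $\binom{n-1}s^2$ subspaces of dimension at most $2s+1$. Its normalized nonzero elements therefore have width $\lesssim\sqrt H$. By (G1) and (4.13), $L(A)\le K_1$ with probability at least $1-e^{-2}$. The constant $K_1$ depends only on $k$, and not on the choice of $m_2$.

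Consider

$$T=\big\{v\in\mathcal D:\ \|v\|\le1,\ \|Fv\|\le(k+1)K_1/\kappa\big\}.$$

Apply Lemmas 4.4(b) and 4.5 with $M=s+\lceil s/(\kappa\sqrt\Delta)\rceil\le n$. By (2.1) and the choice of $R$,

$$w(T)^2\lesssim M+\frac{s^2}{\kappa^2\Delta M}+\frac{R^2}{\kappa^2}H\lesssim s+\frac s{\kappa\sqrt\Delta}+\frac H{\log^2\kappa}.\tag{4.16}$$

Choose $m_2=\lceil4(w(T)+3)^2+H/\log^2\kappa\rceil$. By (G1), we can fix $G_2$ such that $L(A)\le K_1$ and $\|G_2v\|\ge1/2$ for all unit vectors $v\in T$.

Let $v\in\mathcal D$ be a unit vector. If $v\notin T$, then (4.13) gives $\|Av\|\ge K_1/\kappa$. If $v\in T$, then $\|Av\|\ge1/(2\log\kappa)\ge K_1/\kappa$ for large $\kappa$. Thus $A_0=A/K_1$ satisfies

$$L(A_0)\le1,\qquad\mu(A_0)\ge1/\kappa.$$

Choose first $k$ and then the lower limit for $\kappa$ large in terms of $\varepsilon$. By (4.14) and (4.16), $m=m_1+m_2$ then obeys the bound (2.2). This proves Theorem 2.4.

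For Theorem 2.6(b), note that every $v\in\mathcal D$ with $\|A_0v\|=1/\kappa$ lies in $T$, by the margin bound and (4.13). Since $w(T)\le\sqrt m/2$, (G1) with $t=\sqrt{2m}$ shows that $\sup_{v\in T}\|Gv\|<3$ with probability at least $1-e^{-m}$. On this event, $\|\sigma Gv\|<\|A_0v\|$ for all nonzero $v\in\mathcal D$. Hence $\ker(A_0+\sigma G)\cap\mathcal D=\{0\}$, and every signal in $\mathcal G$ is recovered. ∎

### 4.5 Proof of Theorem 2.7

Assouad's theorem [Ass83] states that for a doubling metric $\rho$ and $0<\alpha<1$, the metric $\rho^\alpha$ admits a bi-Lipschitz embedding into a finite-dimensional Euclidean space. Applied to the circle, it gives a universal $d_0$ and a $1$-periodic map $\gamma\colon\mathbb R\to\mathbb R^{d_0}$ with $\gamma(0)=0$ and

$$\|\gamma(t)-\gamma(t')\|\asymp\operatorname{dist}(t-t',\mathbb Z)^{1/2}.$$

Now let the hats have mesh $h=\ell/8$, and define $F$ by (4.9) with blocks $\sqrt h\,\chi_r(t)\gamma(t/\ell)$. Lemma 4.3 gives $L(F)\lesssim1$. Viewing vectors as step functions on $(0,n]$, put

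$$(Pz)_r=h^{-1/2}\int_{rh}^{(r+1)h}z$$

for all cells $[rh,(r+1)h]\subset[0,n]$. Then $\|Pz\|\le\|z\|$.

Let $z=x-x'$ with $x,x'\in\mathcal G$, and use the pieces from the proof of Lemma 4.3. Call a piece *short* if its length is less than $\ell/2$, and *long* otherwise. The first and last pieces are long. No two short pieces are adjacent, because two of any three consecutive breakpoints are jumps of the same signal.

At least half of each long piece is covered by cells contained in it. So the long pieces contribute at most $2\|Pz\|^2$ to $\|z\|^2$.

For a short piece $(t_a,t_{a+1}]$, at most six hats are nonzero somewhere on its closure. They sum to one there and vanish at all other breakpoints. The corresponding blocks of $Fz$ therefore add up to

$$y_a=\sqrt h\,\Big[\big(z^{(a)}-z^{(a-1)}\big)\gamma(t_a/\ell)+\big(z^{(a+1)}-z^{(a)}\big)\gamma(t_{a+1}/\ell)\Big].$$

The lower bound for $\gamma$ gives

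$$|z^{(a)}|^2(t_{a+1}-t_a)\lesssim\|y_a\|^2+\ell\,|z^{(a-1)}|^2+\ell\,|z^{(a+1)}|^2.$$

Both neighbors are long, and different short pieces use different hats. Summing over $a$, we conclude that

$$\|z\|^2\asymp\|Pz\|^2+\|Fz\|^2\qquad(z\in\mathcal G-\mathcal G).$$

Once the indices $\lfloor\nu_i/h\rfloor$ of the jumps of $x$ are fixed, $Px$ lies in a subspace of dimension at most $2s+1$, and $Fx$ is supported on $2s$ blocks. The vectors $(Pz,Fz)$ hence lie in $\exp(Cs\log(1/\Delta))$ subspaces of dimension $O(s)$. By (G1) and (G2), some matrix with $O(s\log(1/\Delta))$ rows preserves their norms up to a factor of two. Composing it with $(P,F)$ and rescaling proves the theorem. ∎
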